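\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\tz}{\tilde{\mathbf{z}}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\zero}{\mathbf{0}}

\title{\LARGE \bf A Short Convergence Proof for Distributed Nash Equilibrium
Seeking in Strongly Monotone Games with Bounded Control Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
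\maketitle

\begin{abstract}
Ye designed saturated distributed strategies that steer first- and second-order
integrators to the Nash equilibrium of a game. This paper gives a shorter proof
of their convergence in the original setting: $\mathcal{C}^2$ costs, a strongly
monotone pseudo-gradient, a connected undirected graph and a sufficiently large
consensus gain. For first-order players with globally Lipschitz gradients, the
original Lyapunov argument is reduced to a single estimate. For second-order
players, which are the main case, positions are measured from the equilibrium
instead of from the moving reference. The reference then acts inside the
saturation, and one inequality for the mechanical energy replaces both the
ultimate-boundedness analysis and the separate study of the unsaturated system.
The semi-global convergence theorem is recovered in full, with no smallness
condition on the time-scale gain and no bound on the initial positions and
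velocities. If the gradients are globally Lipschitz, the same proof gives global
asymptotic stability.
\end{abstract}

\section{Introduction}

In a networked game, each player's cost depends on actions that the player may
be unable to observe. One remedy is to run gradient play on estimates supplied
by a consensus protocol. Ye and Hu \cite{YeHu} did so with leader-following
consensus, and Gadjov and Pavel \cite{Gadjov} developed a passivity-based
scheme. Players with multi-integrator dynamics were treated in \cite{Romano}
and \cite{Bianchi}. These designs do not impose a prescribed bound on the
control inputs.

Integrators with bounded inputs have been studied for a long time. Nested
saturations stabilize a chain of any length \cite{Teel}, and a saturated linear
feedback suffices for the double integrator (see, e.g., \cite{Tyan}).
Disturbances that enter inside the saturation were analyzed in \cite{Liu} and,
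in detail for the double integrator, by Chitour \cite{Chitour}. For games, Ye
\cite{Ye} proposed saturated distributed strategies and proved global
convergence for first-order players \cite[Theorem~2]{Ye} and semi-global
convergence for second-order players \cite[Theorem~5]{Ye}. The latter is the
final and hardest result of that paper. Its proof first establishes stability
without saturation. It then uses a second Lyapunov function, comparison
functions and a small time-scale gain to show that the saturation is eventually
inactive. Later, Ye, Ding and Xu \cite{YeDingXu} obtained global convergence
for globally Lipschitz gradients by a cascade argument, but for a different
controller, which has several saturations and adaptive gains. We know of no
proof of \cite[Theorem~5]{Ye} other than the original one.

This paper keeps the strategies of \cite{Ye} and simplifies their analysis. The
contributions are as follows: 1). Theorem~5 of \cite{Ye} is proved under its
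stated assumptions with one Lyapunov function and one application of the
invariance principle. The proof never has to decide whether the saturation is
active. 2). The proof shows that the time-scale gain and the initial positions
and velocities may be arbitrary, and that convergence is global when the
gradients are globally Lipschitz. A large consensus gain is still required.
3). The proof of \cite[Theorem~2]{Ye} is condensed as well, so that both
distributed bounded-input results are covered. The simplification is more
modest there, since the Lyapunov function is still that of \cite{Ye}.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its induced
matrix norm, $\otimes$ for the Kronecker product, and $\one$ for the vector of
$N$ ones. The column vector and the diagonal matrix with entries $h_i$ are
$[h_i]_{vec}$ and $\mathrm{diag}\{h_i\}$. Double indices are ordered
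lexicographically, and $(\bv,\bw)$ is the column vector that stacks $\bv$ and
$\bw$.

\section{Problem Formulation}

There are $N\geq 2$ players. Player $i$ has an action $x_i\in\mathbb{R}$ and a
cost $f_i(\bx)$, where $\bx=[x_i]_{vec}$. Its dynamics are $\dot x_i=u_i$ or
$\ddot x_i=u_i$, subject to $|u_i|\leq\bar U$ for a given $\bar U>0$. The goal
is to drive $\bx$ to a Nash equilibrium, that is, a profile at which no player
can lower its cost by changing only its own action. Write
$\nabla_if_i=\partial f_i/\partial x_i$, let
$F(\bx)=[\nabla_if_i(\bx)]_{vec}$ be the pseudo-gradient, and let $H(\bx)$ be
its Jacobian. The assumptions are those of \cite{Ye}, with the same numbering.

\begin{Assumption}\label{A1}
Every $f_i$ is of class $\mathcal{C}^2$.
\end{Assumption}
\begin{Assumption}\label{A2}
Information is exchanged over a connected undirected graph, with adjacency
weights $a_{ij}\geq0$ and Laplacian $\mathcal{L}$.
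\end{Assumption}
\begin{Assumption}\label{A3}
For some $m>0$ and all $\bx,\bz\in\mathbb{R}^N$,
\[
(\bx-\bz)^T(F(\bx)-F(\bz))\geq m\|\bx-\bz\|^2 .
\]
\end{Assumption}
\begin{Assumption}\label{A4}
$H$ is bounded on $\mathbb{R}^N$.
\end{Assumption}

\begin{Remark}
A continuous strongly monotone map of $\mathbb{R}^N$ into itself has exactly
one zero \cite[Theorem~2.3.3]{FP}. Let $\bx^*$ be the zero of $F$.
Assumption~\ref{A3} makes $f_i$ convex in $x_i$, so $\bx^*$ is the unique Nash
equilibrium. Taking $\bz=\bx^*$ in Assumption~\ref{A3}, or $\bz=\bx+s\bv$ with
$s\to0$, gives
\begin{equation}\label{mono}
\|F(\bx)\|\geq m\|\bx-\bx^*\|,\quad \bv^TH(\bx)\bv\geq m\|\bv\|^2 .
\end{equation}
\end{Remark}

The strategies are built from three objects.

\emph{The saturation.} Let $\rho(s)=\mathrm{sgn}(s)\min\{|s|,\bar U\}$, applied
to vectors entrywise, and let $\Phi(\bv)=\sum_i\int_0^{v_i}\rho(s)\,ds$. The
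scalar function $\rho$ is nondecreasing, is $1$-Lipschitz and vanishes only at
$0$. Hence $\Phi$ is $\mathcal{C}^1$, positive definite and radially unbounded,
and
\begin{equation}\label{firm}
\|\rho(\bv)-\rho(\bw)\|^2\leq(\bv-\bw)^T(\rho(\bv)-\rho(\bw)).
\end{equation}

\emph{The estimated gradient.} Player $i$ keeps an estimate
$\by_i=(y_{i1},\dots,y_{iN})$ of the whole profile. Let $\by=[y_{ij}]_{vec}$
and $G(\by)=[\nabla_if_i(\by_i)]_{vec}$, so that $G(\one\otimes\bx)=F(\bx)$. By
Assumption~\ref{A1}, $G$ is Lipschitz on every ball. Under Assumption~\ref{A4}
it is globally Lipschitz.

\emph{The consensus matrix.} Let
$M=\mathcal{L}\otimes I_N+\mathrm{diag}\{a_{ij}\}$. This matrix is symmetric,
and for $\be=[e_{ij}]_{vec}$,
\[
\be^TM\be=\tfrac12\sum_{i,j,k}a_{ik}(e_{ij}-e_{kj})^2+\sum_{i,j}a_{ij}e_{ij}^2 .
\]
If this vanishes, then $e_{ij}$ does not depend on $i$ by connectivity, and it
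is zero when $i$ is a neighbor of $j$, so $\be=\zero$. Thus the smallest
eigenvalue $\lambda$ of $M$ is positive.

\begin{Remark}\label{tools}
The closed loops below are autonomous and locally Lipschitz. We use two
textbook facts about such systems \cite[Chapters~3--4]{Khalil}.

(i) \emph{Lyapunov's theorem.} The origin is stable if a positive definite
$\mathcal{C}^1$ function has a nonpositive derivative near it. It is globally
asymptotically stable if the function is also radially unbounded and its
derivative is negative at every other point.

(ii) \emph{LaSalle's invariance principle.} A solution that stays bounded
exists for all $t\geq0$ and approaches its positive limit set $S$. This set is
nonempty and compact, and it is a union of complete orbits (defined for all
$t\in\mathbb{R}$). If a $\mathcal{C}^1$ function $W$ is nonincreasing along the
solution, then $\dot W=0$ on $S$.
\end{Remark}

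\section{Main Results}

The two subsections are independent of each other. In both,
$\bar\Theta=\mathrm{diag}\{\bar\theta_{ij}\}$ has fixed positive diagonal
entries and $\theta>0$ is the consensus gain.

\subsection{First-order integrator-type systems}

The distributed strategy of \cite{Ye} for $\dot x_i=u_i$ is
\begin{equation}\label{first}
\begin{aligned}
\dot\bx&=\bu=-\rho(G(\by)),\\
\dot\by&=-\theta\bar\Theta M(\by-\one\otimes\bx).
\end{aligned}
\end{equation}
The entry of $M(\by-\one\otimes\bx)$ with index $ij$ is
$\sum_ka_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)$, which player $i$ can compute
from its neighbors' data.

\begin{Theorem}\label{T1}
(\cite[Theorem~2]{Ye}.) Under Assumptions~\ref{A1}--\ref{A4}, there is a
$\theta^*>0$ such that the equilibrium $(\bx^*,\one\otimes\bx^*)$ of
\eqref{first} is globally asymptotically stable whenever $\theta>\theta^*$.
\end{Theorem}

\begin{Proof}
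Let $\ell$ be a global Lipschitz constant of $G$, so that
$\|H(\bx)\|\leq\sqrt N\ell$. Put $\be=\by-\one\otimes\bx$ and
\[
V_0=\Phi(F(\bx))+\tfrac12\be^T\bar\Theta^{-1}\be .
\]
By \eqref{mono}, $V_0$ is positive definite and radially unbounded in
$(\bx-\bx^*,\be)$. We have $\rho(F(\bx))=\mathbf{r}-\bu$, where
$\mathbf{r}=\rho(F(\bx))-\rho(G(\by))$ satisfies
$\|\mathbf{r}\|\leq\ell\|\be\|$. Therefore
\[
\begin{aligned}
\dot V_0&=(\mathbf{r}-\bu)^TH(\bx)\bu-\theta\be^TM\be
 -\be^T\bar\Theta^{-1}(\one\otimes\bu)\\
&\leq-m\|\bu\|^2+c_0\|\bu\|\|\be\|-\theta\lambda\|\be\|^2,
\end{aligned}
\]
with $c_0=\sqrt N(\ell^2+\|\bar\Theta^{-1}\|)$. For
$\theta>\theta^*=c_0^2/(4m\lambda)$, the right side is negative unless
$\bu=\zero$ and $\be=\zero$. In that case $F(\bx)=G(\by)=\zero$, so
$\bx=\bx^*$. Lyapunov's theorem completes the proof.
\end{Proof}

\begin{Remark}
The function $V_0$ is the one in \cite{Ye}, with the explicit weight
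$\frac12\bar\Theta^{-1}$ as the solution of the Lyapunov equation used there.
The computation is shorter because it is carried out in terms of the applied
input $\bu$, which leaves a single cross term.
\end{Remark}

\subsection{Second-order integrator-type systems}

For $\ddot x_i=u_i$, the strategy of \cite{Ye} generates a reference $\bz$ by
distributed gradient play and tracks it with a saturated feedback:
\begin{equation}\label{second}
\begin{aligned}
\dot\bx&=\bnu,\qquad \dot\bnu=-\rho\big((\bx-\bz)+(\bnu-\dot\bz)\big),\\
\dot\bz&=-\theta_1KG(\by),\\
\dot\by&=-\theta\theta_1\bar\Theta M(\by-\one\otimes\bz).
\end{aligned}
\end{equation}
Here $K=\mathrm{diag}\{K_i\}$ has fixed positive diagonal entries and
$\theta_1>0$ is the time-scale gain. The errors of the reference generator are
\[
\tz=\bz-\bx^*,\qquad \be=\by-\one\otimes\bz,\qquad \bxi=(\tz,\be).
\]
The following is the main result.

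\begin{Theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A3} hold. For every $\Delta>0$ there is a
$\theta^*>0$ with the following property. For all $\theta>\theta^*$ and all
$\theta_1>0$, the equilibrium
\[
(\bx,\bnu,\bz,\by)=(\bx^*,\zero,\bx^*,\one\otimes\bx^*)
\]
of \eqref{second} is stable, and every solution with $\|\bxi(0)\|\leq\Delta$
converges to it, whatever $\bx(0)$ and $\bnu(0)$ are. If Assumption~\ref{A4}
also holds, then $\theta^*$ can be chosen independently of $\Delta$, and for
these gains the equilibrium is globally asymptotically stable.
\end{Theorem}

\begin{Proof}
\emph{Step 1: the reference.} Let
\[
V=\tfrac12\tz^TK^{-1}\tz+\tfrac12\be^T\bar\Theta^{-1}\be,
\]
and fix a sublevel set $\Omega$ of $V$ that contains the ball
$\|\bxi\|\leq\Delta$. For $\bxi\in\Omega$, the points $\by$, $\one\otimes\bz$
and $\one\otimes\bx^*$ lie in a fixed ball. Let $\ell$ be a Lipschitz constant
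of $G$ on that ball. Under Assumption~\ref{A4}, take a global one. Then, on
$\Omega$,
\begin{equation}\label{lip}
\begin{aligned}
&\|G(\by)-F(\bz)\|\leq\ell\|\be\|,\\
&\|G(\by)\|\leq\ell\|\be+\one\otimes\tz\|\leq\ell\sqrt{N+1}\,\|\bxi\|.
\end{aligned}
\end{equation}
Put $c=\ell+(N+1)\ell\|\bar\Theta^{-1}\|\|K\|$ and
\begin{equation}\label{threshold}
\theta^*=\frac1\lambda\Big(m+\frac{c^2}{2m}\Big).
\end{equation}
Under Assumption~\ref{A4}, this number does not depend on $\Delta$. For
$\theta>\theta^*$ and $\bxi\in\Omega$, the bounds \eqref{lip} and
$\tz^TF(\bz)\geq m\|\tz\|^2=m\|\bxi\|^2-m\|\be\|^2$ give
\begin{equation}\label{Vdot}
\begin{aligned}
\dot V/\theta_1={}&-\tz^TG(\by)-\theta\be^TM\be\\
&+\be^T\bar\Theta^{-1}(\one\otimes KG(\by))\\
\leq{}&-m\|\bxi\|^2+c\|\bxi\|\|\be\|-(\theta\lambda-m)\|\be\|^2\\
\leq{}&-\tfrac m2\|\bxi\|^2 .
\end{aligned}
\end{equation}
In particular, $\dot V<0$ on the boundary of $\Omega$, so $\bxi$ never leaves
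$\Omega$.

\emph{Step 2: the energy.} Put $\bp=\bx-\bx^*$ and $\bd=\tz+\dot\bz$. The first
line of \eqref{second} becomes
\begin{equation}\label{plant}
\dot\bp=\bnu,\qquad\dot\bnu=-\rho(\bp+\bnu-\bd).
\end{equation}
By \eqref{lip}, $\|\bd\|\leq b\|\bxi\|$ on $\Omega$, where
$b=1+\theta_1\|K\|\ell\sqrt{N+1}$. Define
\[
E=\tfrac12\|\bnu\|^2+\Phi(\bp),\quad \bdel=\rho(\bp+\bnu-\bd)-\rho(\bp).
\]
By \eqref{firm}, $\|\bdel\|^2\leq(\bnu-\bd)^T\bdel$. Hence
\begin{equation}\label{Edot}
\dot E=-\bnu^T\bdel\leq-\|\bdel\|^2-\bd^T\bdel
\leq\tfrac12\|\bd\|^2-\tfrac12\|\bdel\|^2 .
\end{equation}
The function $W=E+\frac{2b^2}{m\theta_1}V$ is positive definite and radially
unbounded in $(\bp,\bnu,\bxi)$. By \eqref{Vdot} and \eqref{Edot},
\begin{equation}\label{Wdot}
\dot W\leq-\tfrac12b^2\|\bxi\|^2-\tfrac12\|\bdel\|^2
\quad\text{whenever }\bxi\in\Omega .
\end{equation}
So the origin is stable, and every solution with $\|\bxi(0)\|\leq\Delta$ is
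bounded.

\emph{Step 3: the limit set.} Let $S$ be the positive limit set of such a
solution. By \eqref{Wdot} and the invariance principle, $\bxi=\zero$ and
$\bdel=\zero$ on $S$. Thus $\bd=\zero$ and
$\dot\bnu=-\rho(\bp+\bnu)=-\rho(\bp)$ on $S$. Since $\rho$ vanishes only at
$0$, at every point of $S$ we have
\begin{equation}\label{rest}
\dot\nu_i=0\ \Longrightarrow\ p_i=\nu_i=0 .
\end{equation}
The set $S$ is compact and consists of complete orbits, so $\nu_i$ attains its
maximum and its minimum over $S$ at points where $\dot\nu_i=0$. By
\eqref{rest}, both values are zero. Hence $\nu_i\equiv0$ on $S$, so
$\dot\nu_i\equiv0$ on $S$, and \eqref{rest} gives $p_i\equiv0$. Therefore
$S=\{\zero\}$, and the solution converges to the equilibrium.
\end{Proof}

\begin{Remark}
Theorem~5 of \cite{Ye} asserts the following under
Assumptions~\ref{A1}--\ref{A3}. Given $\Delta>0$, one can find $\theta^*$, and
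then for each $\theta>\theta^*$ a bound $\theta_1^*(\Delta,\theta)>0$, such
that $\bx(t)\to\bx^*$ whenever $0<\theta_1<\theta_1^*$ and
\[
\|(\bnu-\dot\bz,\ \bx-\bz,\ \be,\ \tz)\|\leq\Delta\quad\text{at }t=0 .
\]
This condition implies $\|\bxi(0)\|\leq\Delta$. Hence Theorem~\ref{T2} contains
that statement, and every positive number is an admissible $\theta_1^*$. The
proof in \cite{Ye} borrows global Lipschitz constants from a theorem that
requires Assumption~\ref{A4}, and so obtains a threshold $\theta^*$ free of
$\Delta$. Whenever such constants exist, \eqref{threshold} is free of $\Delta$
too.
\end{Remark}

\begin{Remark}
The simplification comes from the coordinates in Step~2. The proof in \cite{Ye}
works with the tracking errors $\bx-\bz$ and $\bnu-\dot\bz$. Their dynamics
contain $\ddot\bz$ outside the saturation. This term is computed from second
derivatives of the costs and is dominated by making $\theta_1$ small. The
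resulting estimate gives only ultimate boundedness, so convergence is deduced
afterwards from the unsaturated case \cite[Theorem~4]{Ye}, which needs its own
Lyapunov function and invariance argument. In \eqref{plant}, $\ddot\bz$ does
not occur. By \eqref{Edot}, the reference supplies energy at a rate of at most
$\frac12\|\bd\|^2$, however large $\bp$ and $\bnu$ are, and a constant multiple
of $V$ absorbs this supply.
\end{Remark}

\begin{Remark}
The individual ingredients have precedents. Step~1 is the usual quadratic
estimate for consensus-based gradient play, as in \cite{YeHu} and \cite{Ye}.
The reference generator is also analyzed separately from the players' dynamics
in \cite{YeDingXu}. Up to signs and the saturation level, each coordinate of
\eqref{plant} is the disturbed double integrator of \cite{Chitour}, where much
finer input-output estimates are proved. The function $E$ is its classical
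mechanical energy, and no priority is claimed for \eqref{Edot} on its own. The
contribution here is to recognize this system inside \eqref{second} and to
combine \eqref{Edot} with \eqref{Vdot}. No result of these four papers is
invoked in the proofs.
\end{Remark}

\begin{Remark}
Both proofs use only that each coordinate of $\rho$ is nondecreasing,
$1$-Lipschitz and zero exactly at $0$. They therefore apply verbatim to
asymmetric, player-dependent limits that have $0$ in their interior. They also
apply when $\rho$ is the identity, so \cite[Theorem~4]{Ye} follows from the
same argument.
\end{Remark}

\section{Conclusions}

The two distributed bounded-input strategies of \cite{Ye} have been analyzed
for strongly monotone $\mathcal{C}^2$ games on connected undirected graphs. For
first-order players with globally Lipschitz gradients, global asymptotic
stability at large consensus gain follows from one quadratic estimate. For
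second-order players, it suffices to add the mechanical energy to a multiple of
the standard Lyapunov function of the reference generator. With a sufficiently
large consensus gain, this gives semi-global convergence for every time-scale
gain, and global asymptotic stability if the gradients are globally Lipschitz.
The closed loops are unchanged, so the simulations in \cite{Ye} serve as
numerical illustrations.

\end{document}
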